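\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Fb}{\overline F}
\newcommand{\Gt}{\widetilde G}
\newcommand{\one}[1]{{\bf 1}_{\{#1\}}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Random coefficient INAR(1) processes in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We obtain exact asymptotics for the stationary tail and the running maximum of a heavy-tailed random coefficient INAR(1) process which are uniform over all laws of the coefficient on $[0,1]$. In particular, they hold in heavy traffic, where the mean coefficient tends to one. The innovations have a fixed, intermediately regularly varying law, and the level is large compared with the mean of the process with truncated innovations. The time to exceed the level is asymptotically exponential. Its rate is the sum of the tail of the innovations and an explicit term produced by the environment. Among long-tailed innovations with finite mean, this uniform law holds if and only if the tail is intermediately regularly varying. The stationary tail has a similar two-term form, provided its big-jump term tends to zero, which is automatic for regularly varying tails of index $-\alpha<0$. For $\alpha>1$ we locate the sharp transition between the two terms and show that, to first order, it occurs latest for geometric sums. The tail and maximum theorems also hold for non-negative AR(1) processes with coefficients in $[0,1]$.
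\end{abstract}
{\em MSC2020:} 60J80, 60K37, 60F10, 60G70, 60K25.\\
\noindent{\em Keywords:} thinning models, random environment, perpetuities, heavy traffic, heavy tails, extreme values, uniform asymptotics.

\section{Introduction}

Let $\Phi=(\phi_n)_{n\in\zz}$ be i.i.d.\ with a law $\nu$ on $[0,1]$ such that $\nu(\{1\})<1$. Let $(Z_n)_{n\in\zz}$ be an independent i.i.d.\ sequence with a law $F$ on $\zz_+$. The RCINAR(1) process of Zheng, Basawa, and Datta \cite{zbd} is given by
\begin{equation}\label{inar}
X_0=0,\qquad X_n=\phi_n\circ X_{n-1}+Z_n,\quad n\ge1 .
\end{equation}
Here $\phi_n\circ X_{n-1}$ counts the survivors when, given $\Phi$, each of the $X_{n-1}$ individuals is retained independently with probability $\phi_n$. One can view $X_n$ as a population with immigration, or as the content of an infinite-server queue with batch arrivals in a random environment. Its conditional mean given the coefficients and the innovations is the AR(1) process
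\begin{equation}\label{ar}
Y_0=0,\qquad Y_n=\phi_nY_{n-1}+Z_n,\quad n\ge 1 .
\end{equation}

Write $\Fb(x)=P(Z_0>x)$ and $M_n=\max_{k\le n}X_k$, and let $X_\infty$ have the limiting law of $X_n$. Roitershtein and Zhong \cite{rz} proved that if $\Fb$ is regularly varying with index $-\alpha<0$, then
\begin{equation}\label{grey}
P(X_\infty>x)\sim \frac{\Fb(x)}{1-E[\phi_0^\alpha]},\qquad x\to\infty ,
\end{equation}
and that $M_n$ has the same Fr\'echet limit as $\max_{k\le n}Z_k$. The law of the environment has no effect on that limit. For \eqref{ar}, relation \eqref{grey} is due to Grincevi\v{c}ius \cite{grin} and Grey \cite{grey}. Later work treats general offspring laws \cite{bkp,bk,kevei}, slowly varying tails \cite{dysz}, and the boundary with Kesten's regime \cite{dk}. In all of these results the law of the coefficient is fixed.

A principal motivation given in \cite{rz} for admitting heavy tails is queueing in heavy traffic. There $\delta=1-E[\phi_0]$ is small, the process is of order $1/\delta$, and a theorem for fixed $\nu$ does not say at which levels it applies. The question is how likely an overflow is, and how soon it occurs, when the level and the environment vary together.

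We answer this question for high levels with no assumption on $\nu$. For example, let $\alpha>1$ and $\mu=E[Z_0]$. Then, uniformly in $\nu$ and $n$ as $x/E[X_\infty]\to\infty$,
\begin{align}
P(X_\infty>x)&\sim P(\mu I>x)+\frac{\Fb(x)}{1-E[\phi_0^\alpha]},\label{intro1}\\
P(M_n\le x)&=\exp\Bigl\{-n\Bigl(\Fb(x)+\frac1{m(x/\mu)}\Bigr)\Bigr\}+o(1).\label{intro2}
\end{align}
The random variable $I$ and the function $m$ depend only on $\nu$, through
\[
E[I^k]=\prod_{j=1}^k\frac{j}{1-E[\phi_0^j]},\qquad
m(v)=\sum_{k=1}^\infty\frac{v^k}{k!}\prod_{j=1}^{k-1}\bigl(1-E[\phi_0^j]\bigr).
\]
Thus a high level is reached either through one large batch or through a long stretch of weak thinning. Scenarios that combine the two are negligible for every $\nu$. Formula \eqref{intro2} shows when the extremes are insensitive to the environment, and what happens when they are not.

The closest earlier result is that of Olvera-Cravioto, Blanchet, and Glynn \cite{obg}. They found the transition from heavy traffic to heavy tails for the M/G/1 queue and for geometric sums; see also \cite{kw}. In our setting geometric sums are the one-parameter family of laws $\nu$ carried by $\{0,1\}$, and for them $I$ is exponential. Blanchet and Glynn \cite{bg} give weak limits and Edgeworth expansions for perpetuities with small discount rates. These describe the bulk of the distribution.

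For general $\nu$ the problem does not reduce to a mixture of random walks, and the tail of $I$ has no common shape. The variable $\delta I$ may even be close to a bounded one, and near the end of its range a small perturbation could change the tail by a large factor. The main estimate, Proposition~\ref{fluid}(c), rules this out at high levels up to errors smaller than any power of the perturbation. We combine it with a pathwise decomposition of \eqref{ar} into a fluid process and a max-autoregression driven by the innovations.

\section{Statement of results}\label{results}

We first fix the asymptotic regime and describe the fluid model. Theorems~\ref{tail} and~\ref{max} are the main results. Proposition~\ref{sharp} concerns the necessity of the hypotheses of Theorem~\ref{max}, and three corollaries treat regularly varying innovations with index less than $-1$. The theorems and corollaries are proved in Section~\ref{proofs}, and the two propositions in the Appendix.

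\paragraph{Assumptions and the asymptotic regime.}
\begin{assume}\label{irv}
The tail $\Fb$ is positive and intermediately regularly varying:
\[
\lim_{\veps\downarrow0}\,\limsup_{x\to\infty}\frac{\Fb((1-\veps)x)}{\Fb(x)}=1 .
\]
\end{assume}
This includes every regularly varying tail of index $-\alpha\le0$. No moment of $Z_0$ is assumed finite. Put $\Pi_0=1$, $\Pi_k=\phi_1\cdots\phi_k$, and
\[
\psi(q)=1-E[\phi_0^q]\quad(q>0),\qquad \delta=\psi(1).
\]
The function $\psi$ is non-decreasing and concave, $\psi(q)/q$ is non-increasing, and $\min(1,q)\delta\le\psi(q)\le\max(1,q)\delta$. For a level $x>0$ let
\[
\mu(x)=E[\min(Z_0,x)],\qquad v=\frac{x}{\mu(x)},\qquad y=\delta v .
\]
So $y$ is the ratio of $x$ to the stationary mean of the process with innovations truncated at $x$.

Throughout, $F$ is fixed. A relation holds \emph{uniformly as $y\to\infty$} if it holds along every sequence of pairs $(\nu,x)$ with $y\to\infty$. The constants $c,C>0$ may depend on $F$ but not on $\nu$ or $x$. Since $x\Fb(x)\le\mu(x)$,
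\begin{equation}\label{small}
\Fb(x)/\delta\le 1/y .
\end{equation}
In particular, $y\to\infty$ forces $x\to\infty$. For fixed $\nu$ the two conditions are equivalent.

\paragraph{The fluid model.}
Let $(e_n)_{n\in\zz}$ be standard exponential variables, independent of each other and of everything else. Define $V_0=0$ and $V_n=\phi_nV_{n-1}+e_n$. This chain records the peaks of a process that grows at unit speed and is multiplied by independent copies of $\phi_0$ at Poisson times. Its stationary version is denoted by $\widehat V_n$ and has the marginal law of
\[
I=\sum_{k\ge0}\Pi_ke_k .
\]
Set $\Lambda(q)=\log E[I^q]$ and
\begin{gather*}
G(v)=P(I>v),\qquad m(v)=\sum_{k\ge1}\psi(1)\cdots\psi(k-1)\frac{v^k}{k!},\qquad \Gt(v)=\frac1{\delta m(v)},\\
K(v)=\sum_{k\ge1}\log^+\frac{v\psi(k)}{k}.
\end{gather*}

\begin{proposition}\label{fluid}
The following hold along every sequence of pairs $(\nu,v)$ with $y=\delta v\to\infty$.
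\begin{itemize}
\item[(a)] The equation $\Lambda'(p)=\log v$ has a unique solution $p\ge1$, and
\[
G(v)\sim\frac{E[I^p]\,v^{-p}}{p\sqrt{2\pi\Lambda''(p)}} .
\]
\item[(b)] $\log G(v)\sim\log\Gt(v)\sim-K(v)$. Moreover, $K(v)\ge y-O(\log y)$, and $K(tv)\ge(t-o(1))K(v)$ for each fixed $t\ge1$.
\item[(c)] Let $\Gamma$ be $G$ or $\Gt$, and fix $N>0$. Uniformly in $u\in(0,1/2]$,
\[
\Gamma((1-u)v)\le(1+o(1))\,\Gamma((1+u)v)+u^N .
\]
\item[(d)] Eventually, $P\bigl(\max_{0\le n<\lceil1/\delta\rceil}\widehat V_n>v\bigr)\le G(v)^{1/2}$.
\item[(e)] $\sup_{n\ge 1}\bigl|P\bigl(\max_{k\le n}V_k\le v\bigr)-e^{-n/m(v)}\bigr|\to0$.
\end{itemize}
\end{proposition}

The variable $I$ is the exponential functional of a possibly killed compound Poisson subordinator \cite{by}. For fixed $\nu$, exact asymptotics of $G$ are due to Minchev and Savov \cite{ms} and Haas \cite{haas}. We need uniformity in $\nu$ and give a separate proof. It uses a product representation of $I$ of the type found in \cite{ajr}. The power series for hitting times used in (e) is due to L\"opker and Stadje \cite{ls}.

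\paragraph{The tail of the limiting distribution.}
Let
\[
H(x)=\sum_{k\ge0}P(\Pi_kZ_0>x).
\]
If $H(x)<\infty$ for some $x$, then $X_n$ and $Y_n$ have proper limiting laws (see Section~\ref{prelim}).

\begin{theorem}\label{tail}
Let Assumption~\ref{irv} hold. Along every sequence of pairs $(\nu,x)$ with $y\to\infty$ and $H(x)\to0$,
\[
P(X_\infty>x)\sim G(v)+H(x).
\]
If $\Fb$ is regularly varying with index $-\alpha<0$, then uniformly as $y\to\infty$, with no further condition,
\[
P(X_\infty>x)\sim G(v)+\frac{\Fb(x)}{1-E[\phi_0^\alpha]}.
\]
The same statements hold for \eqref{ar}, where $F$ may be any law on $[0,\infty)$ with the stated tail.
\end{theorem}

For fixed $\nu$ and $\alpha>0$, the quantity $v$ grows at least like a power of $x$. Then $G(v)=o(\Fb(x))$ by Proposition~\ref{fluid}(b), and we recover \eqref{grey}.

\paragraph{Extreme values and the overflow time.}
Let $T_x=\min\{n\ge1:X_n>x\}$ and
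\[
\lambda=\Fb(x)+\frac1{m(v)} .
\]
The next theorem does not require a stationary distribution to exist.

\begin{theorem}\label{max}
Let Assumption~\ref{irv} hold. Uniformly as $y\to\infty$,
\begin{equation}\label{maxeq}
\sup_{n\ge1}\bigl|P(M_n\le x)-e^{-n\lambda}\bigr|\to0,
\end{equation}
and $\lambda E[T_x]\to1$. The same holds for \eqref{ar}, where $F$ may be any law on $[0,\infty)$ satisfying the assumption.
\end{theorem}

Recall that $F$ is long-tailed if $\Fb>0$ and $\Fb(x+1)\sim\Fb(x)$.

\begin{proposition}\label{sharp}
Let $F$ be long-tailed with finite mean.
\begin{itemize}
\item[(a)] If \eqref{maxeq} holds uniformly as $y\to\infty$, even only over non-random coefficients, then Assumption~\ref{irv} holds.
\item[(b)] If $\Fb$ is regularly varying, then for every $j\ge4$ relation \eqref{maxeq} fails along a sequence with $x\to\infty$ and $y\to j$.
\end{itemize}
\end{proposition}

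\paragraph{The transition from heavy traffic to heavy tails.}
In the three corollaries, $\Fb$ is regularly varying with index $-\alpha$, where $\alpha>1$, and $\mu=E[Z_0]$. In this case $v$ can be replaced by $x/\mu$ in both theorems (Section~\ref{corproofs}), which gives \eqref{intro1} and \eqref{intro2}. For $\delta<1$ define $x^*=x^*(\nu)$ as the unique solution of
\[
\sum_{k\ge1}\log^+\frac{x^*\bigl(1-E[\phi_0^k]\bigr)}{\mu k}=(\alpha-1)\log\frac1\delta .
\]

\begin{corollary}\label{threshold}
Fix $\veps\in(0,1)$, and let $\delta\to0$ and $\delta x\to\infty$.
\begin{itemize}
\item[(a)] If $x\ge(1+\veps)x^*$, then $P(X_\infty>x)\sim\Fb(x)/\psi(\alpha)$ and $E[T_x]\sim1/\Fb(x)$.
\item[(b)] If $x\le(1-\veps)x^*$, then $P(X_\infty>x)\sim G(x/\mu)$ and $E[T_x]\sim m(x/\mu)$.
\item[(c)] Always $x^*\le(\alpha-1+o(1))\,\mu\,\delta^{-1}\log(1/\delta)$, with equality if $\nu$ is carried by $\{0,1\}$.
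\end{itemize}
\end{corollary}

The bound in (c) is the threshold of \cite{obg}. It is therefore the worst case over all environments with a given mean. Other environments give other orders. For example, if $\nu$ is the Beta$(1,\beta)$ law and $\beta\to0$, then $\psi(k)\sim\delta(1+\frac12+\dots+\frac1k)$ uniformly for $k\le1/\beta$, and
\[
x^*\sim\frac{(\alpha-1)\mu}{\delta}\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)} .
\]

Let $b_n=\inf\{t:\Fb(t)\le1/n\}$, and let $\xi$ satisfy $P(\xi\le t)=\exp(-t^{-\alpha})$ for $t>0$.

\begin{corollary}\label{frechet}
Let $\nu$ depend on $n$, with $\delta b_n\to\infty$ and $\mu\,m^{-1}(n)/b_n\to\theta\in[0,\infty]$. If $\theta<\infty$, then $M_n/b_n\Rightarrow\max(\xi,\theta)$. If $\theta=\infty$, then $M_n/(\mu\,m^{-1}(n))\to1$ in probability.
\end{corollary}

In this regime the limit theorem of \cite{rz} for the maximum survives exactly when $\theta=0$. For $0<\theta<\infty$ the environment puts an atom into the Fr\'echet law. Every such $\theta$ occurs. Indeed, for $\nu$ on $\{0,1\}$ we have $m(v)=(e^{\delta v}-1)/\delta$, and $\delta=c\,b_n^{-1}\log n$ gives $\theta=\mu(1-1/\alpha)/c$.

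Under one extra condition on the environments, the tail formula extends to all levels.

\begin{corollary}\label{axis}
Consider a sequence of laws $\nu$ along which $\delta\to0$, and suppose that
\begin{equation}\label{nodrift}
\lim_{q\to\infty}\,\limsup\,\frac{\psi(q)}{q\delta}=0,
\end{equation}
where the $\limsup$ is taken along the sequence. Then
\[
\sup_{x\ge0}\left|\frac{P(X_\infty>x)}{G(x/\mu)+\one{x\ge\mu/\delta}\Fb(x)/\psi(\alpha)}-1\right|\to0 .
\]
\end{corollary}

Condition \eqref{nodrift} holds for the Beta laws above. It also holds when $\phi_0$ is drawn from a fixed law with small probability and equals one otherwise, which includes geometric sums.

\section{Proof of the main results}\label{proofs}

We prove one pathwise approximation, Lemma~\ref{key}, and derive both theorems from it. All limits are taken along a sequence as in the theorem concerned, and inequalities are asserted for all sufficiently late terms of that sequence. In Sections~\ref{prelim}--\ref{maxproof} we abbreviate $\mu(x)$ to $\mu$.

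\subsection{Preliminary estimates}\label{prelim}

Assumption~\ref{irv} gives $\sup_{t>0}\Fb(t/2)/\Fb(t)<\infty$. Hence there is $a\ge2$ such that
\begin{equation}\label{potter}
\Fb(ut)\le Cu^{-(a-1)}\Fb(t),\qquad t>0,\ 0<u\le1 .
\end{equation}
In particular, $\Fb(x)\ge cx^{-a}$ for $x\ge1$. For $z\ge0$ and $t>0$, stopping at the first $k$ with $\Pi_kz\le t$ shows that
\begin{equation}\label{stop}
\sum_{k\ge0}E\bigl[\Pi_kz;\ \Pi_kz\le t\bigr]\le t/\delta .
\end{equation}

Suppose $H(t)<\infty$. By the Borel--Cantelli lemma and \eqref{stop}, $\sum_k\Pi_kZ_k<\infty$ a.s. Reversing time, we see that this sum has the limiting law of $Y_n$. Likewise, $X_\infty$ can be realized as a sum of variables which, given $\Phi$ and $(Z_k)$, are independent and binomial with parameters $Z_k$ and $\Pi_k$.

The two theorems use the following choices of innovations $Z_k'$ and of a small parameter $R$:
\begin{align*}
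&\text{Case I (Theorem~\ref{tail}):}&& Z_k'=Z_k,&& R=H(x);\\
&\text{Case II (Theorem~\ref{max}):}&& Z_k'=\min(Z_k,2x),&& R=\Fb(x)/\delta .
\end{align*}
Let $H_\Phi'(t)=\sum_{k\ge0}P(\Pi_kZ_0'>t\,|\,\Phi)$ and $H'(t)=E[H'_\Phi(t)]$. In both cases
\begin{equation}\label{R}
R\to0,\qquad \Fb(x)/\delta\le CR,\qquad H'(ux)\le Cu^{-a}R\quad(0<u\le1).
\end{equation}
In Case I, the last bound follows termwise from \eqref{potter}. For the middle one, note that $P(\Pi_k<1/2)\le2k\delta\le1/2$ for $k\le1/(4\delta)$, so that $H(x)\ge c\Fb(2x)/\delta$. In Case II, use \eqref{small} and
\[
P(\Pi_kZ_0'>ux)\le\Fb(ux)P(\Pi_k>u/2)\le 2u^{-1}\Fb(ux)(1-\delta)^k .
\]

For $j\le k$ we have $\Pi_k\le\phi_{j+1}\cdots\phi_k$, and the right-hand side is independent of $\Pi_j$. Expanding the square therefore gives
\begin{equation}\label{square}
E\bigl[H_\Phi'(t)^2\bigr]\le2H'(t)^2 .
\end{equation}

Set $\eta=R^{1/(100a)}$. Then $\eta\to0$ and $\eta\ge cx^{-1/100}$. Proposition~\ref{fluid}(c) with $N=200a$ yields, for $\Gamma=G$ or $\Gt$,
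\begin{equation}\label{flat}
\Gamma(v')=\Gamma(v)+o\bigl(\Gamma(v)+R\bigr)\qquad\text{whenever }|v'/v-1|\le6\eta .
\end{equation}
Finally, given the coefficients and innovations, $X_n$ is a sum of independent Bernoulli variables with total mean $Y_n$. By Chernoff's bound, uniformly in $n$,
\begin{equation}\label{thin}
P\bigl(X_n>x,\,Y_n\le(1-\eta)x\bigr)+P\bigl(X_n\le x,\,Y_n>(1+\eta)x\bigr)\le2e^{-c\eta^2x}=o(\Fb(x)).
\end{equation}
The same bound holds for $X_\infty$ and its conditional mean. This is the only place where thinning enters. Since \eqref{thin} is trivial with $Y_n$ in place of $X_n$, the proofs below also cover \eqref{ar}.

\subsection{A pathwise decomposition}

For $k\le n$ let $\Pi_{k,n}=\phi_{k+1}\cdots\phi_n$, with $\Pi_{n,n}=1$. For $k_0\in\zz\cup\{-\infty\}$ and $n>k_0$ put
\[
Y_n^{k_0}=\sum_{k_0<k\le n}\Pi_{k,n}Z_k',\qquad
V_n^{k_0}=\sum_{k_0<k\le n}\Pi_{k,n}e_k,\qquad
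D_n^{k_0}=\sup_{k_0<k\le n}\Pi_{k,n}Z_k' .
\]
For $k_0=-\infty$ these are stationary sequences, denoted by $\widehat Y_n,\widehat V_n,\widehat D_n$. Let $d=\lceil1/\delta\rceil$ and
\[
V^*=\max_{0\le n<d}\widehat V_n/v,\qquad D^*=\max_{0\le n<d}\widehat D_n/x .
\]
If $D^*>u$, then either $Z_k'>ux$ for some $0<k<d$, or $\Pi_{k,0}Z_k'>ux$ for some $k\le0$. Let $A$ be an event determined by $\Phi$ and $(e_k)$. Conditioning on these sequences and using the Cauchy--Schwarz inequality, \eqref{R} and \eqref{square}, we get
\begin{equation}\label{cross}
P(A,\ D^*>u)\le d\,\Fb(ux)P(A)+P(A)^{1/2}\sqrt2\,H'(ux)\le Cu^{-a}R\,P(A)^{1/2}
\end{equation}
for $0<u\le1$.

\begin{lemma}\label{key}
Fix $\veps\in(0,1/4)$. There is an event $\Omega$ with
\[
P(\Omega^c)=o\bigl(R+\min\{G(v),\Gt(v)\}\bigr)
\]
on which, for all $0\le n<d$ and all $-\infty\le k_0<0$,
\begin{align}
V_n^{k_0}>(1+3\eta)v\ &\Longrightarrow\ Y_n^{k_0}>(1+\eta)x,\label{imp1}\\
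Y_n^{k_0}>(1-\eta)x\ &\Longrightarrow\ V_n^{k_0}>(1-6\eta)v\ \text{ or }\ D_n^{k_0}>(1-2\veps)x .\label{imp2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the additive approximation.} We show that, outside an event of probability $o(R)$,
\begin{equation}\label{additive}
\frac{V_n^{k_0}}v-2\eta\le\frac{Y_n^{k_0}}x\le\frac{V_n^{k_0}}v+\frac{D_n^{k_0}}x+2\eta
\end{equation}
for all $n$ and $k_0$ as in the statement.

Let $h=\eta^3$ and $\ell=d\lceil3\log(1/R)\rceil$. Since $h^{-a}=R^{-0.03}$, we have
\[
(1-\delta)^\ell\le R^3,\qquad \ell\,\Fb(hx)\le R^{0.9},\qquad H'(hx)\le R^{0.9}.
\]
Call an index $k$ \emph{recent} if $-\ell<k<d$ and \emph{remote} if $k\le-\ell$. There are at most $2\ell$ recent indices. Put $t_k=Z_k'$ for recent $k$ and $t_k=\Pi_{k,0}Z_k'$ for remote $k$. We consider three events.

(E1) \emph{At most one index has $t_k>hx$.} By \eqref{square}, the expected number of pairs of such indices is at most
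\[
(2\ell\Fb(hx))^2+2\ell\Fb(hx)H'(hx)+2H'(hx)^2\le CR^{1.8}.
\]

(E2) \emph{The sum of $t_k\one{t_k\le hx}+\mu\Pi_{k,0}e_k$ over remote $k$ is at most $\eta x$.} The exponential terms and the terms with $Z_k'\le x$ have total mean at most $2(1-\delta)^\ell\mu/\delta\le2R^3x/y$. By \eqref{stop}, the terms with $Z_k'>x$ have total mean at most $\Fb(x)hx/\delta\le CRhx$. By Markov's inequality, (E2) fails with probability at most $C(R^3+Rh)/\eta=o(R)$.

(E3) \emph{With $\zeta_k=Z_k'\one{Z_k'\le hx}-\mu e_k$, we have $|\zeta_i+\dots+\zeta_j|\le\eta x$ for all recent $i\le j$.} Note that
\[
|E[\zeta_0]|\le x\Fb(hx),\qquad \mu\le hx/2+x\Fb(hx/2)\le hx .
\]
It follows that $E|\zeta_0|^j\le2\,j!\,(hx)^{j-1}\mu$ for $j\ge2$. With $\theta=\eta^{-3/2}/x$, expanding the exponential gives
\[
E\bigl[e^{\pm\theta\zeta_0}\bigr]\le\exp\bigl\{\theta x\Fb(hx)+4\mu/x\bigr\}.
\]
Here $2\ell\theta x\Fb(hx)\to0$ and $\ell\mu/x\le C\log(1/R)$. By the exponential maximal inequality, the probability that a partial sum starting at the first recent index exceeds $\eta x/2$ in absolute value is at most
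\[
2\exp\bigl\{C\log(1/R)-\eta^{-1/2}/2\bigr\}=o(R).
\]
So (E3) also fails with probability $o(R)$.

Suppose that (E1)--(E3) hold. The weights $\Pi_{k,n}\one{k>k_0}$ lie in $[0,1]$ and are non-decreasing in $k\le n$. Summation by parts and (E3) give
\[
\Bigl|\sum_{-\ell<k\le n}\Pi_{k,n}\one{k>k_0}\zeta_k\Bigr|\le\eta x .
\]
The remote terms of $\mu V_n^{k_0}$, and those of $Y_n^{k_0}$ with $t_k\le hx$, are controlled by (E2), because $\Pi_{k,n}\le\Pi_{k,0}$. By (E1), at most one term of $Y_n^{k_0}$ remains, and it is bounded by $D_n^{k_0}$. Since $\mu=x/v$, this proves \eqref{additive}, and hence \eqref{imp1}.

\emph{Step 2: mixed scenarios.} Let $\mathcal U=\{2^{-i}:i\ge2\}\cap[3\eta,1]$ and
\[
\mathcal B=\{V^*>\veps,\ D^*>1/4\}\cup\bigcup_{u\in\mathcal U}\{V^*>1-2u,\ D^*>u/2\}.
\]
Suppose that \eqref{additive} holds but \eqref{imp2} fails, and let $w=1-V_n^{k_0}/v$. Then
\[
6\eta\le w<1-\veps,\qquad D_n^{k_0}/x>w-3\eta\ge w/2 .
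\]
If $w\ge1/2$, the first event in $\mathcal B$ occurs. Otherwise some $u\in\mathcal U$ satisfies $u\le w<2u$, and the corresponding event occurs. It remains to bound $P(\mathcal B)$. We distinguish two cases.

Suppose that $G(v)\ge R^{1/4}$. Then $\min\{G(v),\Gt(v)\}\ge R^{1/2}$ by Proposition~\ref{fluid}(b). By \eqref{cross}, $P(\mathcal B)\le P(D^*>\eta)\le CR^{0.99}$, which is small enough.

Suppose that $G(v)<R^{1/4}$. For $u\in\mathcal U$ we have $u^{8a}\ge R^{0.08}\ge R^{1/4}$. Hence Proposition~\ref{fluid}(c) gives
\[
G((1-2u)v)\le2G(v)+(2u)^{8a}\le Cu^{8a}.
\]
Also $G((1-2u)v)\le G(v/2)$. By \eqref{cross} and Proposition~\ref{fluid}(d),
\[
P(\mathcal B)\le CR\Bigl(G(\veps v)^{1/4}+\sum_{i\ge2}\min\bigl\{2^{-ia},\,2^{ia}G(v/2)^{1/4}\bigr\}\Bigr).
\]
Since $G(\veps v)\to0$, this is $o(R)$ by dominated convergence.

Take $\Omega$ to be the intersection of (E1)--(E3) with $\mathcal B^c$.
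\end{proof}

\subsection{Proof of Theorem~\ref{tail}}

We are in Case I, so $R=H(x)$. By Bonferroni's inequality and \eqref{square},
\[
H(t)-H(t)^2\le P(\widehat D_0>t)\le H(t).
\]
Apply Lemma~\ref{key} with $n=0$ and $k_0=-\infty$. From \eqref{thin}, \eqref{imp2} and \eqref{flat},
\[
P(X_\infty>x)\le G(v)+H((1-2\veps)x)+o(G(v)+R).
\]
For the lower bound use \eqref{thin}, \eqref{imp1} and $\widehat Y_0\ge\widehat D_0$:
\[
P(X_\infty>x)\ge P\bigl(\widehat V_0>(1+3\eta)v\ \text{ or }\ \widehat D_0>(1+\veps)x\bigr)-o(G(v)+R).
\]
By \eqref{cross}, the intersection of these two events has probability at most $CRG(v)^{1/2}=o(R)$. Therefore
\[
P(X_\infty>x)\ge G(v)+H((1+\veps)x)-o(G(v)+R).
\]
Now $H(t)=\sum_kE[\Fb(t/\Pi_k)]$ and $t/\Pi_k\ge t$. So Assumption~\ref{irv} implies, uniformly in $\nu$, that $H((1-2\veps)x)/H(x)$ and $H((1+\veps)x)/H(x)$ tend to $1$ when first $x\to\infty$ and then $\veps\to0$. This proves the first statement.

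Let $\Fb$ be regularly varying with index $-\alpha<0$. Apply the uniform convergence theorem \cite[Theorem~1.5.2]{bgt} to $t^{\alpha/2}\Fb(t)$. It gives
\[
\bigl|\Fb(x/u)/\Fb(x)-u^\alpha\bigr|\le\rho(x)u^{\alpha/2},\qquad 0<u\le1,
\]
where $\rho(x)\to0$. Consequently,
\[
\Bigl|\frac{H(x)}{\Fb(x)}-\frac1{\psi(\alpha)}\Bigr|\le\frac{\rho(x)}{\psi(\alpha/2)}\le\frac{2\rho(x)}{\psi(\alpha)} .
\]
Thus $H(x)\sim\Fb(x)/\psi(\alpha)$ uniformly in $\nu$, and $H(x)\le C/y\to0$ by \eqref{small}. \qed

\subsection{Proof of Theorem~\ref{max}}\label{maxproof}

We are in Case II, so $\lambda=\delta(R+\Gt(v))$. Fix $\kappa>0$ and let $n\le\kappa/\lambda$. Cover $\{1,\dots,n\}$ by blocks of length $d$. Their number is at most
\[
\delta n+1\le\frac{\kappa+1}{R+\Gt(v)} .
\]
Apply Lemma~\ref{key}, shifted in time, to each block. With probability $1-o(1)$, the implications \eqref{imp1} and \eqref{imp2} hold for $(Y_k^0,V_k^0,D_k^0)$ at all times $1\le k\le n$. Since $n\Fb(x)\le\kappa$, with probability $1-o(1)$ none of the events in \eqref{thin} occurs up to time $n$.

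Observe that $V_k^0=V_k$, that $\max_{k\le n}D_k^0=\max_{k\le n}Z_k'$, and that $X_k\ge Z_k$. Moreover, $Y_k^0=Y_k$ for all $k\le n$ on the event $\{\max_{k\le n}Z_k\le x\}$. The sequences $(V_k)$ and $(Z_k)$ are independent. Hence
\begin{align*}
P(M_n\le x)&\le P\Bigl(\max_{k\le n}V_k\le(1+3\eta)v\Bigr)\bigl(1-\Fb(x)\bigr)^n+o(1),\\
P(M_n\le x)&\ge P\Bigl(\max_{k\le n}V_k\le(1-6\eta)v\Bigr)\bigl(1-\Fb((1-2\veps)x)\bigr)^n-o(1).
\end{align*}
For $|v'/v-1|\le6\eta$, relation \eqref{flat} gives
\[
n/m(v')=n\delta\,\Gt(v')=n/m(v)+o(n\lambda).
\]
By Proposition~\ref{fluid}(e), both probabilities involving $V_k$ equal $e^{-n/m(v)}+o(1)$. Letting $\veps\to0$ and using Assumption~\ref{irv}, we obtain \eqref{maxeq} with the supremum restricted to $n\le\kappa/\lambda$. Both terms in \eqref{maxeq} decrease in $n$, and $\lambda\to0$. Letting $\kappa\to\infty$ removes the restriction.

Thus $\lambda T_x$ converges in law to a standard exponential variable. The individuals arriving after any fixed time form a copy of the process which is independent of the past and is dominated by $X$. So $P(T_x>jn)\le P(T_x>n)^j$. Taking $n=\lceil1/\lambda\rceil$ shows that $\lambda T_x$ is uniformly integrable, and $\lambda E[T_x]\to1$. \qed

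\subsection{Proof of the corollaries}\label{corproofs}

Now $\alpha>1$ and $\mu=E[Z_0]$. Put $w=x/\mu$. Then $v/w=1+O(x^{-c})$. Apply Proposition~\ref{fluid}(c) with $u=Cx^{-c}$ and $N$ so large that $u^N=o(\Fb(x))$. It gives $\Gamma(v)=\Gamma(w)+o(\Gamma(w)+\Fb(x))$ for $\Gamma=G$ and $\Gamma=\Gt$. So $v$ may be replaced by $w$ in both theorems.

\begin{proof}[Proof of Corollary~\ref{threshold}]
Since $\psi(\alpha)$ is of order $\delta$, we have to compare $G(w)$ and $\Gt(w)$ with $\Fb(x)/\delta$. By Proposition~\ref{fluid}(b), the first two are $\exp\{-(1+o(1))K(w)\}$, and $\log(\delta x)=o(K(w))$. As $\Fb(x)=x^{-\alpha+o(1)}$,
\[
\log\frac{\delta}{\Fb(x)}=(\alpha-1+o(1))\log\frac1\delta+o(K(w))=(1+o(1))K(x^*/\mu)+o(K(w)).
\]
In case (a), Proposition~\ref{fluid}(b) gives $K(w)\ge(1+\veps-o(1))K(x^*/\mu)$. Hence $G(w)$ and $\Gt(w)$ are $o(\Fb(x)/\delta)$. In case (b) it gives $K(x^*/\mu)\ge(1+\veps-o(1))K(w)$, so $\Fb(x)/\delta$ is negligible compared with both.

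Part (c) follows from $K(w)\ge\sum_k\log^+(\delta w/k)\sim\delta w$. The inequality is an equality when $\nu$ is carried by $\{0,1\}$, since then $\psi\equiv\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{frechet}]
By Proposition~\ref{fluid}(b), $m(tw)/m(w)\to\infty$ for fixed $t>1$ whenever $\delta w\to\infty$. Let $\theta<\infty$ and $x=tb_n$. Then $n\Fb(x)\to t^{-\alpha}$. Also, $n/m(x/\mu)$ tends to $0$ for $t>\theta$ and to $\infty$ for $t<\theta$. Now apply Theorem~\ref{max}. If $\theta=\infty$, take $x=t\mu\,m^{-1}(n)$. Then $n\Fb(x)\to0$, and the same dichotomy occurs at $t=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{axis}]
By Theorem~\ref{tail} and a subsequence argument, it suffices to treat sequences of levels for which $\delta x$ converges to a finite limit. The second term in the denominator is then at most $C\Fb(\mu/\delta)/\delta\to0$.

Along a further subsequence, $\psi/\delta$ converges pointwise to a Bernstein function $\psi_\infty$ with $\psi_\infty(1)=1$; see \cite[Chapter~3]{ssv}. By \eqref{nodrift}, $\psi_\infty(q)/q\to0$ as $q\to\infty$. The moments of $\delta I$ converge to $k!/\prod_{j\le k}\psi_\infty(j)\le k!$. So $\delta I$ converges in law to the exponential functional $I_\infty$ of the driftless, possibly killed subordinator with exponent $\psi_\infty$ \cite{by}. This variable has a density \cite[Theorem~2.4]{ps}. It is unbounded, because the ratio $k/\psi_\infty(k)$ of its consecutive moments tends to infinity.

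It remains to show that $\delta(X_\infty-\mu I)\to0$ in probability, for then $P(X_\infty>x)$ and $G(x/\mu)$ have the same positive limit. Let $Y_\infty=\sum_k\Pi_kZ_k$. The conditional variance of $X_\infty$ is at most $Y_\infty$, so $E|X_\infty-Y_\infty|\le\sqrt{\mu/\delta}$. Truncating $Z_k$ at a fixed level $b$ and using $\sum_kE[\Pi_k^2]\le1/\delta$, we get
\[
\delta\,E|Y_\infty-\mu I|\le C_b\sqrt\delta+2E[Z_0;Z_0>b].
\]
Let $\delta\to0$ and then $b\to\infty$.
\end{proof}

\appendix
\section{Appendix: Proof of the auxiliary propositions}

\subsection{Proof of Proposition~\ref{fluid}}

In this subsection $c$ and $C$ are absolute constants.

\paragraph{Step 1: the tilted laws.}
All moments of $I$ are finite by Minkowski's inequality. Let $\mathcal M(z)=E[I^z]$. Write $I=\int_0^\infty\Pi_{N_t}\,dt$, where $N$ is the Poisson process with spacings $e_0,e_1,\dots$, and let $I_t$ be the integral over $[t,\infty)$. For $\operatorname{Re}z\ge1$ we have $I^z=z\int_0^\infty\Pi_{N_t}I_t^{z-1}dt$. Taking expectations gives the known recursion \cite{by}
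\begin{equation}\label{rec}
\mathcal M(z-1)=L(z)\mathcal M(z),\qquad L(z)=\frac{\psi(z)}z=\int_0^\infty e^{-zu}\tau(u)\,du,
\end{equation}
where $\tau(u)=P(\phi_0<e^{-u})$ is non-increasing.

For $q\ge1$ let $P_q$ have density $I^q/\mathcal M(q)$ with respect to $P$. Under $P_q$, the variable $\log I$ has mean $\Lambda'(q)$ and variance $\Lambda''(q)$. Apply $\cosh t\ge1+t^2/2$ to the difference of two independent copies of it. We get
\begin{equation}\label{var}
1+\Lambda''(q)\le\frac{\mathcal M(q+1)\mathcal M(q-1)}{\mathcal M(q)^2}=\frac{L(q)}{L(q+1)}\le1+\frac1q .
\end{equation}

Let $U_b$, $b\ge1$, be independent variables with densities $e^{-bu}\tau(u)/L(b)$ on $(0,\infty)$. By \eqref{rec} with $z=q+1+it$, the law of $\log I$ under $P_q$ is the convolution of its law under $P_{q+1}$ with the law of $-U_{q+1}$. We iterate this. By \eqref{var}, the variance of the remainder tends to zero. So, under $P_q$,
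\begin{equation}\label{series}
\log I-\Lambda'(q)\overset{d}{=}-\sum_{k\ge1}\bigl(U_{q+k}-E[U_{q+k}]\bigr).
\end{equation}

The density of $U_b$ is non-increasing. Hence $U_b\overset{d}{=}\Theta W$, with $\Theta$ uniform on $[0,1]$ and $W\ge0$ independent of it. Let $\omega(b)=E[U_b^2]$. Then
\begin{equation}\label{mom}
\omega(b)/4\le\Var U_b\le\omega(b),\qquad E[U_b^3]\le3\omega(b)/b .
\end{equation}
The first bound follows from $(E[W])^2\le E[W^2]=3\omega(b)$. The last holds because $u$ and $\tau(u)$ are negatively correlated under the gamma law with shape $3$ and rate $b$.

It follows that $E[W^3]\le4E[W^2]/b$, and so $E[W^2;W\le8/b]\ge E[W^2]/2$. Therefore, for every $\kappa>0$ there is $c_\kappa>0$ such that
\begin{equation}\label{cf}
\bigl|E[e^{itU_b}]\bigr|\le E\Bigl|\frac{\sin(tW/2)}{tW/2}\Bigr|\le\exp\{-c_\kappa t^2\omega(b)\},\qquad|t|\le\kappa b .
\end{equation}

Put $s(q)=q^2\Lambda''(q)$. We claim that
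\begin{equation}\label{mono}
s(q)\le32\,s(q'),\qquad1\le q\le q'.
\end{equation}
The function $\omega$ is non-increasing, since $U_b$ decreases stochastically in $b$. On the other hand,
\[
b^3\omega(b)=\frac1{L(b)}\int_0^\infty t^2e^{-t}\tau(t/b)\,dt
\]
is non-decreasing. Thus $\omega(b)/8\le\omega(q+k)\le\omega(b)$ for $b\in[q+k-1,q+k]$. By \eqref{series} and \eqref{mom}, $S(q)/32\le s(q)\le S(q)$, where
\[
S(q)=q^2\int_q^\infty\omega(b)\,db=\int_1^\infty(qt)^3\omega(qt)\,t^{-3}dt .
\]
Since $S$ is non-decreasing, \eqref{mono} follows.

\paragraph{Step 2: the saddle point.}
By convexity and \eqref{rec},
\[
\log q\le\Lambda(q)-\Lambda(q-1)\le\Lambda'(q)\le\Lambda(q+1)-\Lambda(q)\le\log\frac{q+1}\delta .
\]
For $y\ge4$ put $q_0=y/2-1$. Then $\Lambda'(q_0)\le\log(v/2)$. So $p=p(v)$ exists, is unique, and exceeds $q_0$. By \eqref{mono},
\[
\log2\le\int_{q_0}^p\frac{s(q)}{q^2}\,dq\le\frac{32\,s(p)}{q_0}.
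\]
Together with \eqref{var}, this gives
\begin{equation}\label{slow}
cy\le s(p)\le p .
\end{equation}

Let $J(v)=p\log v-\Lambda(p)=\max_{q\ge0}\{q\log v-\Lambda(q)\}\ge0$. Take $y\ge8$ and $p_1=p(v/2)$. By \eqref{slow} at $v/2$ and \eqref{mono}, $s(q)\ge cy$ for all $q\ge p_1$. Hence
\[
J(v)\ge J(v)-J(v/2)=\int_{p_1}^pq\Lambda''(q)\,dq\ge\max\bigl\{p_1\log2,\ cy\log(p/p_1)\bigr\}.
\]
Writing $J=J(v)$, we obtain $J\ge cy$ and $p\le2Je^{J/(cy)}$. So, as $y\to\infty$,
\begin{equation}\label{logp}
\log p+\log y=o(J).
\end{equation}
This is the estimate behind part (c). Although $p$ cannot be bounded in terms of $y$, it is smaller than any positive power of $e^{J}$.

\paragraph{Step 3: the tail of $I$.}
Let $\Delta=p\log(I/v)$ and $s=s(p)$. Under $P_p$, the variable $\Delta$ has mean zero and variance $s$, and $s\to\infty$ by \eqref{slow}. It is a series of independent terms by \eqref{series}. By \eqref{mom}, their absolute third moments sum to at most $Cs$. Lyapunov's theorem shows that $\Delta/\sqrt s$ is asymptotically standard normal. By \eqref{cf}, $|E_p[e^{it\Delta}]|\le\exp(-c_\kappa st^2)$ for $|t|\le\kappa$.

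Fourier inversion and dominated convergence now give $\sqrt{2\pi s}\,E_p[g(\Delta)]\to\int g$ for every continuous integrable $g$ whose Fourier transform has compact support. As in the standard proof of the local limit theorem \cite[Chapter~10]{breiman}, the measures $\sqrt{2\pi s}\,P_p(\Delta\in\cdot)$ therefore converge vaguely to Lebesgue measure. By Esseen's concentration inequality, they give uniformly bounded mass to intervals of unit length. Hence, for each fixed real $r$,
\begin{equation}\label{llt}
G(ve^{r/p})=e^{-J}E_p\bigl[e^{-\Delta};\Delta>r\bigr]\sim\frac{e^{-J-r}}{\sqrt{2\pi s}} .
\end{equation}
By monotonicity this is locally uniform in $r$. Taking $r=0$ proves (a). By \eqref{slow} and \eqref{logp}, $\log G(v)\sim-J$.

\paragraph{Step 4: the function $m$.}
Let $g_n=v^n/\mathcal M(n)=\prod_{k\le n}v\psi(k)/k$, so that
\[
m(v)=v\sum_{n\ge0}\frac{g_n}{n+1},\qquad m'(v)=\sum_{n\ge0}g_n .
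\]
The factors in $g_n$ are non-increasing, so $\max_ng_n=e^{K(v)}$. Also $g_n\le e^J$ for all $n$, and $g_{\lfloor p\rfloor}\ge e^{J-1/2}$ by \eqref{var}. Hence $|K(v)-J|\le1/2$ and $m(v)\ge cve^J/p$.

By \eqref{mono} and \eqref{slow}, $\Lambda'(2p)-\Lambda'(p)\ge s/(64p)\ge2/p$ for large $y$. Convexity of $\Lambda$ then gives $g_n\le e^{J+4-2n/p}$ for all $n$. So $m'(ve^{1/p})\le Cpe^J$. We conclude that
\begin{equation}\label{mreg}
\frac{cve^J}{p}\le m(v)\le Cvpe^J,\qquad
\Bigl|\frac{m(ve^u)}{m(v)}-1\Bigr|\le Cp^2|u|\quad\text{for }|u|\le1/p .
\end{equation}
By \eqref{logp}, $\log\Gt(v)\sim-J$.

\paragraph{Step 5: proof of (b)--(e).}
(b) The first assertion follows from Steps 3 and 4. Since $\psi(k)\ge\delta$, we have $K(v)\ge\sum_k\log^+(y/k)=y-O(\log y)$. The function $f(q)=\log^+(v\psi(q)/q)$ is non-increasing. For $t\ge1$,
\[
K(tv)\ge\sum_{k\ge1}f(k/t)\ge t\int_1^\infty f(q)\,dq\ge t\bigl(K(v)-\log y\bigr).
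\]

(c) Let $w=(1-u)v$, so that $\delta w\to\infty$. If $\Gamma(w)\le u^N$, there is nothing to prove. Otherwise $u<\exp\{-(1+o(1))J(w)/N\}$, and $u\,p(w)^2\to0$ by \eqref{logp}. Since $\log\frac{1+u}{1-u}\le3u$, relation \eqref{llt} or \eqref{mreg}, applied at $w$, shows that $\Gamma((1+u)v)\sim\Gamma(w)$.

(d) Let $j=\lfloor1/(2p\delta)\rfloor$. For $i\le j$ we have $E[\Pi_i^p]=(1-\psi(p))^i\ge1-ip\delta\ge1/2$. Also $\widehat V_j\ge\Pi_{n,j}\widehat V_n$ for $n\le j$. Conditioning at the first time $n\in[0,j]$ with $\widehat V_n>v$, we get
\[
\mathcal M(p)=E[\widehat V_j^{\,p}]\ge\tfrac12v^p\,P\Bigl(\max_{0\le n\le j}\widehat V_n>v\Bigr).
\]
The last probability is thus at most $2e^{-J}$. The window in (d) is covered by at most $4p+1$ blocks of length $j+1$. Finally, $2(4p+1)e^{-J}\le G(v)^{1/2}$ eventually, by \eqref{logp}.

(e) Consider the continuous-time process that starts at $0$, grows at unit speed, and is multiplied by $\phi_{n+1}$ at time $e_1+\dots+e_n$. Its value just before that time is $V_n$. Its generator sends $w^n$ to $nw^{n-1}-\psi(n)w^n$ for $n\ge1$. So, for $\theta>0$, the entire function
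\[
f_\theta(w)=1+\theta\sum_{n\ge1}\frac{w^n}{n!}\prod_{k=1}^{n-1}\bigl(\theta+\psi(k)\bigr)
\]
is an eigenfunction with eigenvalue $\theta$. Let $\sigma$ be the hitting time of $v$. The process has no upward jumps, so optional stopping gives $E[e^{-\theta\sigma}]=1/f_\theta(v)$. Since $\psi(k)\ge\delta$,
\[
1+\theta m(v)\le f_\theta(v)\le1+\theta m\bigl((1+\theta/\delta)v\bigr).
\]
Take $\theta=t/m(v)$ with $t>0$ fixed. Then $\theta/\delta=t\Gt(v)=o(p^{-2})$, and \eqref{mreg} shows that $f_\theta(v)\to1+t$. So $\sigma/m(v)$ converges in law to a standard exponential variable.

Up to a null set, $\{\max_{k\le n}V_k\le v\}=\{\sigma>e_1+\dots+e_n\}$. Since $m(v)\ge v\to\infty$, the law of large numbers and monotonicity in $n$ complete the proof. \qed

\subsection{Proof of Proposition~\ref{sharp}}

Let $\mu=E[Z_0]$ and fix $j\ge4$. For large $x$ take $\phi_k\equiv1-\delta$ with $\delta=j\mu/x$. Then $y\ge j$, and $y\to j$ as $x\to\infty$. Put $l=\lfloor1/\delta\rfloor$ and $n=\lfloor1/\Fb(x)\rfloor$.

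For $k\le l$ we have $\psi(k)\ge k\delta/2$. The $l$-th term of the series for $m$ therefore gives
\[
m(v)\ge(v/l)(y/2)^{l-1}\ge2^{l-1}.
\]
This grows exponentially in $x$, while a long tail decays more slowly than any exponential. Hence $1/m(v)=o(\Fb(x))$ and $e^{-n\lambda}\to e^{-1}$.

Call a time $k$ \emph{loaded} if $\phi_k\circ X_{k-1}\ge x/(3j)$. For $k>l$, the preceding $l$ batches contain $(1+o(1))x/j$ individuals in probability. Each of them is present at time $k$, independently of the others, with probability at least $(1-\delta)^l\to e^{-1}>1/3$. So $k$ is loaded with probability tending to one, uniformly in $k>l$. Since $x\Fb(x)\to0$, we have $l=o(n)$. The fraction of loaded times in $\{1,\dots,n\}$ thus tends to one in probability.

Whether $k$ is loaded is decided before $Z_k$ is drawn. At a loaded time, $Z_k>(1-1/(3j))x$ implies $X_k>x$. For every $\veps\in(0,1)$ it follows that
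\[
P(M_n\le x)\le\Bigl(1-\Fb\bigl((1-\tfrac1{3j})x\bigr)\Bigr)^{(1-\veps)n}+o(1).
\]
Letting $\veps\to0$, we obtain
\begin{equation}\label{fail}
P(M_n\le x)\le\exp\Bigl\{-\frac{\Fb((1-\frac1{3j})x)}{\Fb(x)}\Bigr\}+o(1),\qquad x\to\infty .
\end{equation}

A regularly varying tail with finite mean has index $-\alpha\le-1$. In that case the ratio in \eqref{fail} tends to $(1-1/(3j))^{-\alpha}>1$, which proves (b).

If Assumption~\ref{irv} fails, there is $\beta>0$ such that, for every $j$, this ratio exceeds $1+\beta$ at arbitrarily large $x$. Choose such levels $x_j$ so large that the error in \eqref{fail} and $|e^{-n\lambda}-e^{-1}|$ are both below $1/j$. Along this sequence $y\to\infty$ and $e^{-n\lambda}\to e^{-1}$, but $\limsup_jP(M_n\le x_j)\le e^{-1-\beta}$. So \eqref{maxeq} fails, which proves (a). \qed

\end{document}
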